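# THE NUMBER OF PROJECTIONS NEEDED BY A NEURAL NET

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We determine, exactly to leading order, how many weight directions a net with one hidden layer needs in order to resolve bandwidth $\Lambda$ on a convex input region such as $[-1,1]^n$, and where those directions must be placed. The answer is read from the Radon transform of the region itself. Above the critical number, explicit directions give exponentially small error. Below it, we find the exact limiting mean square error for every stationary Gaussian target with a spectral density, and show that adapting the directions to the target does not lower it. These laws hold for all nets with subexponential weights. On the ball they hold with no bound on the weights, but on some other regions exponentially large weights break them.

Carroll and Dickinson [1] constructed neural nets by discretizing the inverse Radon transform. Their hidden layer consists of $K$ blocks, the units of a block share one direction $\mathbf u_i$, and the output is a ridge sum

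$$G(\mathbf x)=\sum_{i=1}^K g_i(\mathbf u_i\cdot\mathbf x).$$

Their example suggested that the number $K$ of projections governs the error. Their estimate, however, does not say how many projections are really needed, which ones should be used, or what is lost when there are too few. This paper answers these three questions in the limit of high resolution.

On the unit disc, the classical rule that bandwidth $\Lambda$ takes about $\Lambda$ projections [2] was made a theorem by Logan [3], and Louis [4] treated balls in higher dimensions. These results concern prescribed directions and rest on expansions special to the ball. When the directions may depend on the target, the order of the error on Sobolev classes is known from Maiorov [5] and Petrushev [6], but an order of magnitude locates no threshold and selects no directions. We know of no earlier sharp result for the cube, even in the plane.

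Let $\Omega\subset\mathbb R^n$ be a convex body. Let $A(\mathbf u,\alpha)$ be the area of its section by the hyperplane $\mathbf u\cdot\mathbf x=\alpha$, so that $A$ is the Radon transform of its indicator function. Put

$$\nu(\Omega)=\frac1{2(2\pi)^{n-1}}\int_{|\mathbf u|=1}\max_\alpha A(\mathbf u,\alpha)\,d\mathbf u .$$

Theorem 4 of the appendix shows that $\nu(\Omega)\Lambda^{n-1}$ is a Nyquist rate for projections. With any fixed percentage more, one explicit set of directions reproduces every function of bandwidth $\Lambda$ with exponentially small error. With any fixed percentage fewer, every prescribed set of directions misses some such function almost entirely, and the worst error stays away from zero even when the directions are adapted to the function. The placement is forced as well: near each direction, the required density is proportional to the largest section perpendicular to it.

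Theorem 2 gives the cost of having too few projections. Let the target be $F(\Lambda\mathbf x)$, where $F$ is a stationary Gaussian field with spectral density $S$. The least squared error attainable with $\kappa\Lambda^{n-1}$ directions, chosen after seeing the target, converges to

$$D(\kappa)=\inf_p\int_{|\mathbf u|=1}\int_0^\infty\!\!\int_{\mathbb R}S(\lambda\mathbf u)\,\big(\lambda^{n-1}A(\mathbf u,\alpha)-p(\mathbf u)\big)_+\,d\alpha\,d\lambda\,d\mathbf u ,$$

where $p\ge0$ and $\int p\le2(2\pi)^{n-1}\kappa$. Directions fixed in advance, with a linear rule for the $g_i$, come arbitrarily close to this value. In this sense an analytic construction, as envisaged in [1], is as good as any training of the directions.

The lower bounds allow arbitrary functions $g_i$ of total norm $e^{o(\Lambda)}$. For a sigmoidal net this restricts only the sum of the absolute output weights. The gains, biases and number of units in a block are free. The construction of Theorem 4 needs only polynomially large weights.

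Some such restriction is necessary. Theorem 3 shows that it can be dropped on the ball. It also finds the unrestricted rate for every region lying between a ball and a circumscribed cylinder, a class which contains all centrally symmetric convex regions in the plane. For these regions exponentially large weights lower the rate to that of the inscribed ball.

The role of the sections has a simple explanation. The spectrum of a block lies on a line through the origin, and far from the origin neighboring lines look parallel. Parallel lines act separately on each section of $\Omega$, so each section presents a sampling problem of the kind studied by Landau [7]. Sampling on exactly parallel lines is treated in [8] and [9], and sections already appear in [9]. Matching the angular spacing to the field of view is a design rule in magnetic resonance imaging [10], and a phase-space analysis of finitely many angles is given in [11].

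A density argument for stable sampling does not cover badly conditioned nets or adapted directions. We reach these through Theorem 1, which bounds the local rank of back-projection with an exponentially small remainder. Our constructions borrow periodic nonuniform sampling [12], Beurling's method of weak limits [13], and the coalescing of directions used by Oskolkov [14].

As an example take $\Omega=[-1,1]^n$. For a body symmetric about the origin the largest section is the central one. Polar coordinates then show that $\nu$ is $1/(n-1)!$ times the spherical mean of the $(n-1)$st power of the radial function. Hence

$$\nu([-1,1]^2)=\frac4\pi\ln(1+\sqrt2)\approx1.122,\qquad \nu([-1,1]^3)=\frac3\pi\ln(2+\sqrt3)-\frac12\approx0.758 .$$

On the square, with subexponential weights, equally spaced angles require at least about $1.414\Lambda$ projections, while the best angles require about $1.122\Lambda$. With exponential weights the count falls to about $\Lambda$, and no further. In dimension $n$, the central sections of the cube have area between $2^{n-1}$ and $2^{n-1/2}$ [15], so

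$$\nu([-1,1]^n)=\Big(\frac{2e}{\pi n}\Big)^{n/2}e^{o(n)} .$$

Designing the net for the circumscribed ball therefore uses too many projections by a factor $(\pi e/2)^{n/2+o(n)}$, roughly $2.07^n$.

All limits below are taken with $n$ and $\Omega$ fixed, and they count directions rather than individual sigmoids. We have not determined the rate with unrestricted weights for a general region, in particular for the cube when $n\ge3$.

## Appendix

### BACK-PROJECTION ONTO A CONVEX BODY

Let $n\ge2$ and $d=n-1$. The set $\Omega$ is compact and convex, has nonempty interior, and lies in $\{|x|\le R\}$. We write $\mathbb S$ for the unit sphere, $e_\xi(x)=e^{i\xi\cdot x}$, and $\|\cdot\|$ for the norm of $L_2(\Omega)$. Positive constants $c,C$ do not depend on $\Lambda$. Functions may be complex, since for a real target one can take real parts.

In a ridge sum $G=\sum g_i(u_i\cdot x)$ we take $u_i\in\mathbb S$ and $g_i\in L_2[-R,R]$, extended by zero. Its *size* is $|G|_*=\sum\|g_i\|_2$. Let $\mathcal N(U,W)$ consist of the ridge sums with directions in $U$ and size at most $W$. Let $\mathcal N(K,W)$ be the union of these classes over $\#U\le K$. A bound $W=W(\Lambda)$ is *moderate* if $\Lambda^n\le W=e^{o(\Lambda)}$.

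The function $A$ is continuous wherever the hyperplane meets the interior of $\Omega$. The function $A^*(u)=\max_\alpha A(u,\alpha)$ is continuous, because a small rotation of $\Omega$ lies between two homothetic copies with ratios near 1. For integrable $p\ge0$ on $\mathbb S$ put

$$\kappa(p)=\frac{\int p\,du}{2(2\pi)^d},\qquad J(p)=\int_{\mathbb S}\int_0^\infty\!\!\int_{\mathbb R} S(\lambda u)\big(\lambda^dA(u,\alpha)-p(u)\big)_+d\alpha\,d\lambda\,du. \tag{1}$$

Thus $\nu(\Omega)=\kappa(A^*)$ and $D(\kappa)=\inf\{J(p):\kappa(p)\le\kappa\}$.

We examine ridge sums through the wave packets

$$\varphi_z(x)=(\Lambda/\pi)^{n/4}e^{i\Lambda\zeta\cdot x-\Lambda|x-y|^2/2},\qquad z=(y,\zeta)\in\mathbb R^{2n}.$$

By Plancherel's theorem, $Vf(z)=(\Lambda/2\pi)^{n/2}\langle f,\varphi_z\rangle$ defines an isometry from $L_2(\mathbb R^n)$ into $L_2(\mathbb R^{2n})$. A *tube* is a set

$$T=\{(y,\lambda u):\ y\in\Omega_0,\ u\in Q,\ (u\cdot y,\lambda)\in\Delta\}.$$

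Here $\Omega_0$ is a convex body in the interior of $\Omega$, $Q\subset\mathbb S$ is compact with positive area, and $\Delta$ is a closed disc in the half-plane $\lambda>0$. If $A_0$ is the section function of $\Omega_0$, then

$$|T|=\int_Q\int_\Delta\lambda^dA_0(u,\alpha)\,d\alpha\,d\lambda\,du. \tag{2}$$

Write $Q^\theta$ for the closed $\theta$-neighborhood of $Q$ in $\mathbb S$, and $\pm U=U\cup(-U)$.

**THEOREM 1**

*Fix a tube $T$ and $\varepsilon>0$, and let $\theta>0$ be sufficiently small. For every finite $U\subset\mathbb S$ and $\Lambda\ge1$ there is a subspace $Y\subset L_2(T)$ with*

$$\dim Y\le(1+\varepsilon)\frac{\Lambda|\Delta|}{2\pi}\,\#(\pm U\cap Q^\theta) \tag{3}$$

*such that every ridge sum $G$ whose directions lie within distance $\eta$ of $U$ satisfies*

$$\operatorname{dist}\big(V(1_\Omega G)|_T,\,Y\big)\le C\big(e^{-c\Lambda}+\Lambda^{n+1}\eta\big)|G|_*. \tag{4}$$

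*The constants do not depend on $U$, $G$ or $\eta$.*

**PROOF**

It is enough to treat one term $g(v\cdot x)$ with $\|g\|_2=1$. Since $\Omega_0$ is at positive distance from the complement of $\Omega$, removing the factor $1_\Omega$ changes the transform on $T$ by $O(e^{-c\Lambda})$.

Let $\psi_{\alpha,\lambda}$ be the one-dimensional wave packet, and let $\perp$ denote the component orthogonal to $v$. Integrating over $v^\perp$ gives

$$\langle g(v\cdot x),\varphi_z\rangle=(4\pi/\Lambda)^{d/4}e^{-i\Lambda\zeta_\perp\cdot y_\perp-\Lambda|\zeta_\perp|^2/2}\,\langle g,\psi_{v\cdot y,\,v\cdot\zeta}\rangle. \tag{5}$$

For $z\in T$ this is Lipschitz in $v$ with constant $C\Lambda$. That accounts for the term containing $\eta$ in (4), so we may assume $v\in U$.

Let $T_v$ be the part of $T$ where $|u-v|\le\theta$. Outside $T_v\cup T_{-v}$ we have $|\zeta_\perp|\ge c$, and (5) is exponentially small. On $T_v$ the point $(v\cdot y,v\cdot\zeta)$ is within $O(\theta)$ of $\Delta$. For small $\theta$ it therefore lies in the concentric disc of area $(1+\varepsilon/2)|\Delta|$.

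Let $H_0,H_1,\dots$ be the Hermite basis, scaled, translated and modulated so that $H_0$ is the packet at the center of $\Delta$. If $(\alpha,\lambda)$ is at distance $r$ from the center, the numbers $|\langle H_k,\psi_{\alpha,\lambda}\rangle|^2$ form the Poisson distribution with mean $\Lambda r^2/2$ (see [16]). On $T_v$ this mean is at most $(1+\varepsilon/2)\Lambda|\Delta|/2\pi$. Keeping only the first $\lfloor(1+\varepsilon)\Lambda|\Delta|/2\pi\rfloor$ Hermite terms of $g$ thus changes (5) on $T_v$ by $O(e^{-c\Lambda})$.

The set $T_{-v}$ is treated in the same way after reflecting $g$. Let $Y$ be spanned by the functions (5), cut off to $T_v$, as $g$ runs over the retained $H_k$ and $v$ runs over $\pm U$. Since $T_v$ is empty unless $v\in Q^\theta$, (3) holds. ■

We next specify the directions used in the constructions. Every line through the origin contains a vector with one coordinate equal to 1 and the others in $[-1,1]$. Divide each of these $n$ faces into finitely many small closed cubes $P$. We write formulas for the first face, with

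$$v=(1,w),\qquad u=v/|v|,\qquad du=|v|^{-n}dw .$$

A *step density* is an even function given for $w\in P$ by $p(u)=p_P|v|^n$, with constants $p_P>0$. Fix $\gamma\in\mathbb R^d$ with $1,\gamma_1,\dots,\gamma_d$ rationally independent, and fix a large $L$. Put $q=q_P=\lceil p_P(L/2\pi)^d\rceil$. Let $U_\Lambda$ consist, for every $P$, of the directions of the vectors $(1,w)$ with

$$w\in P\cap\frac L\Lambda\big(\mathbb Z^d+\{0,\gamma,\dots,(q-1)\gamma\}\big). \tag{6}$$

Their number is $(\kappa(p)+O(L^{-d})+o(1))\Lambda^d$.

Consider a frequency $\Lambda\zeta$, where $\zeta=s(1,w)$, $s\ne0$ and $w\in P$. Let $b\in[0,1)^d$ be the fractional part of $\Lambda w/L$, and define the *model frequencies*

$$\omega=\tau(1,w)+\big(0,\ sL(k+j\gamma-b)\big),\qquad \tau\in\mathbb R,\ k\in\mathbb Z^d,\ 0\le j<q. \tag{7}$$

The point $w'=w+L(k+j\gamma-b)/\Lambda$ belongs to (6) whenever it belongs to $P$. For bounded $\tau$ and $k$,

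$$(\Lambda s+\tau)(1,w')=\Lambda\zeta+\omega+O(1/\Lambda). \tag{8}$$

Thus (7) describes the lines of $U_\Lambda$ as seen from $\Lambda\zeta$.

The span of the model exponentials can be computed for any $s,w,b$. Write $x=(x_1,x')$ and use the coordinates $(t,x')$, where $t=v\cdot x$. The section $\Sigma_t\subset\mathbb R^d$ of $\Omega$ in these coordinates has volume $A(u,t/|v|)/|v|$. Put $h=2\pi/(sL)$ and, for $y\in[0,1)^d$,

$$M(t,y)=\{m\in\mathbb Z^d:h(y+m)\in\Sigma_t\}.$$

The sections are convex and uniformly bounded, so uniformly in $t,y,w$,

$$|h|^d\,\#M(t,y)=|\Sigma_t|+O(|h|+|h|^d). \tag{9}$$

Take Fourier transforms in $t$ and Fourier coefficients in $y$. A function $r\in L_2(\Omega)$ is then seen to be orthogonal to all the $e_\omega$ exactly when, for almost every $(t,y)$,

$$\sum_{m\in M(t,y)}r\big(t,h(y+m)\big)\,e^{2\pi ib\cdot m}\,e^{-2\pi ij\gamma\cdot m}=0\qquad(0\le j<q). \tag{10}$$

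This is a Vandermonde system with distinct nodes. Its solution space has dimension $(\#M-q)_+$.

Let $E(s,w,b)$ be the squared distance in $L_2(\Omega)$ from the constant 1 to the span of the $e_\omega$. Let $\Pi_{t,y}$ be the projection in $\mathbb C^{M(t,y)}$ onto the orthogonal complement of the $q$ vectors $(e^{2\pi ij\gamma\cdot m})_m$. By (10),

$$E(s,w,b)=|h|^d\iint\big|\Pi_{t,y}(e^{2\pi ib\cdot m})_m\big|^2\,dy\,dt .$$

The mean of the integrand over $b$ is the trace of $\Pi_{t,y}$. Using (9), and writing $\lambda=|\zeta|$, we obtain

$$\int_{[0,1]^d}E\,db=|h|^d\iint(\#M-q)_+\,dy\,dt\ \longrightarrow\ \int\Big(A(u,\alpha)-\frac{p(u)}{\lambda^d}\Big)_+d\alpha\quad(L\to\infty). \tag{11}$$

Now let $S\ge0$ be even and integrable. Let

$$F(x)=\int e_\zeta(x)\sqrt{S(\zeta)}\,dZ(\zeta),\qquad f_\Lambda(x)=F(\Lambda x),$$

where $Z$ is Gaussian white noise with the Hermitian symmetry that makes $F$ real.

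**THEOREM 2**

*If $\kappa>0$ and $W$ is moderate, then*

$$\inf_{G\in\mathcal N(\kappa\Lambda^d,W)}\|f_\Lambda-G\|^2\longrightarrow D(\kappa)\quad\text{in probability}. \tag{12}$$

*Moreover, for every $\varepsilon>0$ there are sets (6) of at most $\kappa\Lambda^d$ directions, and ridge sums $G$ in these directions depending linearly on $F$, with $\limsup\mathbb E\|f_\Lambda-G\|^2\le D(\kappa)+\varepsilon$ and $\mathbb E|G|_*^2=O(\Lambda^d)$.*

**PROOF**

*Lower bound.* Replacing $S$ by $S'$, with the same $Z$, changes $f_\Lambda$ by a function of mean square norm at most $|\Omega|\,\|S-S'\|_1$. It changes $J$ by at most the same amount. We may therefore assume that $S$ is continuous and vanishes outside a shell $0<a\le|\zeta|\le a'$.

Fix $\varepsilon>0$. Choose finitely many disjoint compact sets $Q_j$ of small diameter that nearly fill $\mathbb S$. Choose finitely many small disjoint closed discs $\Delta_k$ that nearly fill $[-R,R]\times[a,a']$, and choose $\Omega_0$ nearly filling $\Omega$. The resulting tubes $T_{jk}$ are disjoint.

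Let $B$ equal $|T_{jk}|/(|Q_j||\Delta_k|)$ on $Q_j\times\Delta_k$ and zero elsewhere. By (2), we can arrange that $B$ is within $\varepsilon$ of $\lambda^dA$ in $L_1(\mathbb S\times[-R,R]\times[a,a'])$. We can also arrange that $S$ is within $\varepsilon$ of its maximum $S_{jk}$ on each tube. Take $\theta$ so small that the $Q_j^\theta$ are disjoint and Theorem 1 applies to every tube.

Given $U$ with $\#U\le\kappa\Lambda^d$, let $Y_{jk}$ be the subspaces from Theorem 1. Define the seminorm

$$\Phi_U(f)=\Big(\sum_{j,k}\operatorname{dist}^2\big(V(1_\Omega f)|_{T_{jk}},Y_{jk}\big)\Big)^{1/2}\le\|f\|.$$

Let $p$ vanish off the $Q_j$, and on $Q_j$ let it equal

$$p_j=(1+\varepsilon)(2\pi/\Lambda)^d\,\#(\pm U\cap Q_j^\theta)/|Q_j| .$$

Then $\kappa(p)\le(1+\varepsilon)\kappa$ and $\dim Y_{jk}\le(\Lambda/2\pi)^np_j|Q_j||\Delta_k|$.

For $r\in L_2(\Omega)$ we have

$$\mathbb E|\langle f_\Lambda,r\rangle|^2=\int S(\zeta)|\langle e_{\Lambda\zeta},r\rangle|^2d\zeta,\qquad \int|\langle e_{\Lambda\zeta},r\rangle|^2d\zeta=(2\pi/\Lambda)^n\|r\|^2. \tag{13}$$

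Up to an exponentially small error in $L_2$, a packet $\varphi_{(y,\zeta)}$ from a tube is supported in $\Omega$ and has its spectrum in $\Lambda$ times any fixed neighborhood of $\zeta$. Put $X=V(1_\Omega f_\Lambda)|_{T_{jk}}$. Applying (13) to $r=1_\Omega\varphi_z$ and integrating over $z$ gives

$$\mathbb E\|X\|_2^2\to\int_{T_{jk}}S\,dy\,d\zeta .$$

Applying it to $r=1_\Omega V^*\phi$ gives, uniformly over unit vectors $\phi\in L_2(T_{jk})$,

$$\mathbb E|\langle X,\phi\rangle|^2\le(2\pi/\Lambda)^n(S_{jk}+o(1)).$$

Sum the last estimate over an orthonormal basis of $Y_{jk}$ and subtract. Uniformly in $U$, and with $C$ independent of $\varepsilon$,

$$\begin{aligned}\mathbb E\,\Phi_U(f_\Lambda)^2&\ge\sum_{j,k}S_{jk}\big(|T_{jk}|-p_j|Q_j||\Delta_k|\big)_+-C\varepsilon-o(1)\\&\ge J(p)-C\varepsilon-o(1)\ \ge\ D(\kappa)-C\varepsilon-o(1).\end{aligned} \tag{14}$$

The second step uses $(\lambda^dA-p)_+\le(B-p)_++|\lambda^dA-B|$. The third uses $J(p/(1+\varepsilon))\le J(p)+\varepsilon J(0)$.

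By (13), the covariance operator of $f_\Lambda$ on $L_2(\Omega)$ has norm $O(\Lambda^{-n})$. The Gaussian concentration inequality for the 1-Lipschitz function $\Phi_U$ therefore gives, for large $\Lambda$,

$$\mathbb P\Big\{\Phi_U(f_\Lambda)<\big(\mathbb E\,\Phi_U(f_\Lambda)^2\big)^{1/2}-\varepsilon\Big\}\le e^{-c\varepsilon^2\Lambda^n}. \tag{15}$$

Take an $\eta$-net of $\mathbb S$ with $\eta=W^{-1}\Lambda^{-n-2}$ and $e^{o(\Lambda)}$ points. It has $e^{o(\Lambda^n)}$ subsets of at most $\kappa\Lambda^d$ points. With probability tending to 1, the event in (15) occurs for none of them.

For any $G\in\mathcal N(\kappa\Lambda^d,W)$, round its directions to such a subset $U$. By (4), $\Phi_U(G)=o(1)$ uniformly, so

$$\|f_\Lambda-G\|\ge\Phi_U(f_\Lambda)-o(1).$$

Together with (14), this proves the lower bound in (12).

*Upper bound.* The functional $J$ is convex, is unchanged under $p(u)\mapsto p(-u)$, and is continuous under almost everywhere convergence. Hence there is a step density $p$ with $\kappa(p)<\kappa$ and $J(p)<D(\kappa)+\varepsilon/2$. We use the directions (6).

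Enumerate the triples $(\tau,k,j)$ in (7) with $\tau$ rational, and let $\omega_1,\omega_2,\dots$ be the corresponding frequencies. Put

$$E_N(s,w,b)=\min_{a_1,\dots,a_N}\Big\|1-\sum_{l\le N}a_le_{\omega_l}\Big\|^2+\frac1N\sum_{l\le N}|a_l|^2 .$$

The minimizer is unique, depends continuously on $(s,w,b)$, and satisfies $\sum|a_l|^2\le N|\Omega|$. Also $E_N\le|\Omega|$, and $E_N$ decreases to $E$.

For $\zeta=s(1,w)$, take $b$ to be the fractional part of $\Lambda w/L$. Let $G_\zeta$ be the sum of the plane waves whose frequencies are the left sides of (8), with the minimizing coefficients $a_l$. Set $G_\zeta=0$ if one of the required $w'$ leaves $P$. This can happen only when $w$ is within $O(1/\Lambda)$ of $\partial P$. In all other cases $G_\zeta$ is a ridge sum of bounded size with directions in $U_\Lambda$, and

$$\|e_{\Lambda\zeta}-G_\zeta\|^2\le E_N(s,w,b)+O(1/\Lambda).$$

Define $G=\int G_\zeta\sqrt S\,dZ$, one block at a time. Then $\mathbb E\sum\|g_i\|_2^2=O(1)$, so $\mathbb E|G|_*^2=O(\Lambda^d)$. By the Riemann–Lebesgue lemma, the distribution of $(\zeta,b)$ under $S\,d\zeta$ tends weakly to $S\,d\zeta\,db$. Therefore

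$$\limsup\mathbb E\|f_\Lambda-G\|^2\le\int S(\zeta)\int E_N\,db\,d\zeta .$$

Let $N\to\infty$ and then $L\to\infty$. By (11) and dominated convergence, the right side tends to $J(p)$. Suitable fixed $L$ and $N$ give the last assertion of the theorem.

Finally, let $I$ be the infimum in (12) multiplied by the indicator of $\{|G|_*\le W\}$, an event whose probability tends to 1. We have shown that $\limsup\mathbb EI\le D+\varepsilon$ and that $\mathbb E(D-I)_+\to0$. So $\limsup\mathbb E|I-D|\le\varepsilon$, and (12) follows. ■

We turn to worst-case errors. Let $\mathcal B_\Lambda$ be the space of functions in $L_2(\mathbb R^n)$ with spectrum in $\{|\xi|\le\Lambda\}$, and put

$$\mathcal E_\Lambda(\mathcal N)=\sup\Big\{\inf_{G\in\mathcal N}\|f-G\|:\ f\in\mathcal B_\Lambda,\ \|f\|_{L_2(\mathbb R^n)}\le1\Big\}.$$

Theorem 2 implies

$$\liminf\mathcal E_\Lambda\big(\mathcal N(\kappa\Lambda^d,W)\big)>0\qquad\text{if }\kappa<\nu(\Omega). \tag{16}$$

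To see this, choose $\delta>0$ with $(1-\delta)^{2d}\nu>\kappa$. Contracting a largest section by the factor $1-\delta$ toward the points of $\Omega$ shows that $A(u,\alpha)\ge(1-\delta)^dA^*(u)$ on an interval of $\alpha$ whose length is bounded below. Let $S$ be the indicator of $1-\delta\le|\zeta|\le1-\delta/2$. Then

$$J(p)\ge c\int\big((1-\delta)^{2d}A^*-p\big)_+\,du,$$

and hence $D(\kappa)>0$.

Now multiply $f_\Lambda$ by a fixed Schwartz function with compact spectrum which is sufficiently close to 1 on $\Omega$. For large $\Lambda$ the product lies in $\mathcal B_\Lambda$. By (12) and Markov's inequality, with positive probability its $L_2(\mathbb R^n)$ norm is at most $C$ and its distance from the class is at least $\sqrt{D(\kappa)}/2$. This proves (16).

The next theorem shows what happens when the size is unrestricted.

**THEOREM 3**

*(a) If $\Omega$ is a ball and $S$ is radial, then (12) holds with $W=\infty$.*

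*(b) Suppose $\{|x|\le\rho\}\subset\Omega\subset\{|x'|\le\rho\}$. If $\kappa<\rho^d/d!$, then*

$$\liminf\mathcal E_\Lambda(\mathcal N(\kappa\Lambda^d,\infty))>0 .$$

*If $\kappa>\rho^d/d!$, there are sets $U$ of at most $\kappa\Lambda^d$ directions such that $\mathcal E_\Lambda(\mathcal N(U,e^{C\Lambda}))\le e^{-c\Lambda}$ for large $\Lambda$.*

**PROOF**

(a) Only the lower bound is needed. We may take the unit ball, and take $S$ radial, continuous and supported in a shell $0<a\le|\zeta|\le a'$. Let $\mathcal P_m$ be the space of orthogonal polynomials of degree $m$ on $\Omega$, let $P_m$ be the projection onto it, and let $d_m=\binom{m+d}{d}$ be its dimension. We use three known facts [6], [17].

1. The projection $P_m$ takes each ridge function with direction $u$ to a multiple of the Gegenbauer polynomial $Z_{m,u}=C_m^{n/2}(u\cdot x)$.
2. On $\mathcal P_m$, the form $\int|\langle r,Z_{m,u}\rangle|^2du$ is a positive multiple of $\|r\|^2$.
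3. The symmetric operator $\mathcal L=-\operatorname{div}((I-xx^T)\nabla)$ acts on $\mathcal P_m$ as multiplication by $m(m+n)$.

Let $K=\lfloor\kappa\Lambda^d\rfloor$, and retain the degrees $m\le2a'\Lambda$ for which $d_m\ge K$. By fact 2 and analyticity, the $K$-tuples $U$ for which the $Z_{m,u_i}$ are independent in every retained degree are dense. Rotating a ridge function is continuous in $L_2(\Omega)$, so it suffices to treat these tuples. Put

$$\Phi_U(f)^2=\sum_m\operatorname{dist}^2\big(P_mf,\ \operatorname{span}_iZ_{m,u_i}\big).$$

By fact 1, $\|f-G\|\ge\Phi_U(f)$ for every $G$ with directions $U$. By facts 1 and 2, the covariance of $P_mf_\Lambda$ is a multiple of the identity. Thus

$$\mathbb E\,\Phi_U(f_\Lambda)^2=\sum_m(1-K/d_m)\,\mathbb E\|P_mf_\Lambda\|^2. \tag{17}$$

For each integer $k\ge0$,

$$\mathcal L^ke_\xi=\big((|\xi|^2-(\xi\cdot x)^2)^k+O(|\xi|^{2k-1})\big)e_\xi .$$

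By fact 3 and the method of moments, the distribution of $m/|\xi|$ under the weights $\|P_me_\xi\|^2$ tends to that of $\sqrt{1-x_1^2}$ under Lebesgue measure on $\Omega$. Hence (17) tends to

$$\int S(\zeta)\int_\Omega\Big(1-\frac{\kappa\,d!}{|\zeta|^d(1-x_1^2)^{d/2}}\Big)_+dx\,d\zeta .$$

This is $J(p)$ for the constant $p=\kappa\,d!\,A^*$. The unit ball has $\nu=1/d!$, so $\kappa(p)=\kappa$ and the limit is at least $D(\kappa)$.

To make the estimate uniform in $U$ we count sign patterns, as Maiorov does in [5]. A family of $N$ real polynomials of degree at most $N$ in $k$ variables has at most $(CN^2)^k$ sign patterns [18]. In fixed real orthonormal bases, the entries of the projections onto $\operatorname{span}_iZ_{m,u_i}$ are ratios of polynomials in $U$ of degree $\Lambda^{O(1)}$. The denominators are positive Gram determinants.

Compare every entry with every multiple of $\Lambda^{-n}$ in $[-1,1]$. This divides the tuples into $\exp O(\Lambda^d\log\Lambda)$ classes. Within one class the projections differ by $O(1/\Lambda)$ in norm, so $\Phi_U(f)$ varies by $O(\|f\|/\Lambda)$. Inequality (15) holds for the present $\Phi_U$ as well. Applying it to one member of each class proves (a).

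(b) The first assertion follows from (a) and the proof of (16), applied to the inscribed ball. For the second, scale so that $\rho=1$. Choose $1<\kappa_1<\kappa_2$ with $\kappa_2^d/d!<\kappa$. For a small $\delta>0$ use the directions of

$$(1,\ \delta j/\Lambda),\qquad j\in\mathbb Z_{\ge0}^d,\quad j_1+\dots+j_d\le\kappa_2\Lambda .$$

Let $a$ be complex with $0<|a|\le2\Lambda$. Put $\eta=\delta a/\Lambda$ and $s_l=(e^{i\eta x'_l}-1)/(i\eta)$. The product of $e^{iax_1}$ with any polynomial in $s$ of degree at most $\kappa_2\Lambda$ is a ridge sum in these directions.

On $\Omega$ we have $s=x'+O(\delta)$. For real $\xi=(\xi_1,\xi')$ with $|\xi|\le\Lambda$,

$$e^{i\xi'\cdot x'}=e^{i\xi'\cdot s}H(s),\qquad H(s)=\exp\Big(i\sum_l\xi'_l\Big(\frac{\log(1+i\eta s_l)}{i\eta}-s_l\Big)\Big).$$

Both factors are at most $e^{C\delta\Lambda}$ on $\Omega$, with $C$ independent of $\delta$. We approximate them separately.

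The number $t=\xi'\cdot s/\Lambda$ is within $O(\delta)$ of $[-1,1]$, so the $k$th Chebyshev polynomial is at most $e^{Ck\sqrt\delta}$ at $t$. Choose $\beta>0$ with $\sinh\beta<\kappa_1\beta$. The $k$th Chebyshev coefficient of $e^{i\Lambda t}$ is at most $2e^{\Lambda\sinh\beta-k\beta}$. For small $\delta$, truncation at degree $\kappa_1\Lambda$ thus has error $O(e^{-c_0\Lambda})$, with $c_0$ independent of $\delta$.

The function $H$ is holomorphic and bounded by $e^{C\delta\Lambda}$ on the polydisc of radius 6. Its Taylor polynomial of total degree at most $\sqrt\delta\Lambda$ therefore has error $O(e^{(C\delta-\sqrt\delta)\Lambda})$ on the polydisc of radius 2.

Fix $\delta$ small. The product of the two approximations has degree at most $\kappa_2\Lambda$, and it differs from $e^{i\xi'\cdot x'}$ on $\Omega$ by $O(e^{-c_1\Lambda})$, uniformly in $a$ and $\xi$.

Multiply this product by $e^{iax_1}$ and average over a circle of values $a$ centered at $\xi_1$. Take the radius to be $\epsilon\Lambda$ if $|\xi_1|\ge2\epsilon\Lambda$, and $3\epsilon\Lambda$ otherwise, where $3\epsilon<1$ and $3\epsilon R<c_1$. The mean of $e^{iax_1}$ is $e^{i\xi_1x_1}$, so the result approximates $e_\xi$ with exponentially small error. On the circle $|\eta|\ge\delta\epsilon$, so the size is $e^{O(\Lambda)}$. Integrating against the Fourier transform of $f$ finishes the proof. ■

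Every region in part (b) other than the ball itself has $\nu(\Omega)>\rho^d/d!$. The bound $e^{o(\Lambda)}$ in our main theorem is therefore of the best possible form in every dimension.

**THEOREM 4**

*Let $\Omega$ be any convex body and let $W$ be moderate.*

*(a) If $\kappa>\nu(\Omega)$, then for large $\Lambda$ there are sets $U_\Lambda$ of at most $\kappa\Lambda^d$ directions with the following property. For every $f=\int e_\xi\,d\mu(\xi)$, where $\mu$ is a measure of total variation at most 1 on $\{|\xi|\le\Lambda\}$, some ridge sum in these directions satisfies*

$$\sup_\Omega|f-G|\le Ce^{-c\Lambda},\qquad\sum_i\big(\sup|g_i|+\Lambda^{-1}\sup|g_i'|\big)\le C .$$

*In particular $\mathcal E_\Lambda(\mathcal N(U_\Lambda,W))$ is exponentially small.*

*(b) Suppose that, along a sequence $\Lambda\to\infty$, finite sets $U_\Lambda$ satisfy $\limsup\mathcal E_\Lambda(\mathcal N(U_\Lambda,W))<1$. Then for every open $O\subset\mathbb S$, along that sequence,*

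$$\liminf\Lambda^{-d}\,\#(\pm U_\Lambda\cap O)\ge(2\pi)^{-d}\int_OA^*\,du .$$

*(c) If $\kappa<\nu(\Omega)$, then $\mathcal E_\Lambda\to1$ for all prescribed sets of at most $\kappa\Lambda^d$ directions, and $\liminf\mathcal E_\Lambda>0$ when the directions may depend on the target.*

**PROOF**

(a) Choose $\kappa'<\kappa$ and homothetic enlargements $\Omega\subset\operatorname{int}\Omega'$, $\Omega'\subset\operatorname{int}\Omega''$, with $\nu(\Omega'')<\kappa'$. Choose a step density with $\kappa(p)<\kappa'$ such that $p_P>|v|^{-n}A^*_{\Omega''}(u)$ throughout each closed cube $P$. Apply (9) to $\Omega''$. For $0<|s|\le1/|v|$ it gives

$$\#M(t,y)\le|v|^{-n}A^*_{\Omega''}(u)(L/2\pi)^d+CL^{d-1}\le q, \tag{18}$$

once $L$ is fixed sufficiently large.

Take the directions (6). On each face add the points of a grid of mesh $\Lambda^{-1-1/(2d)}$ that lie within $1/\Lambda$ of some $\partial P$, allowing them to extend past the face. There are $O(\Lambda^{d-1/2})$ added points, so the total is at most $\kappa'\Lambda^d$ for large $L$ and $\Lambda$. Let $X_\Lambda$ be the union of the corresponding lines with the set $\{|\xi|\ge\Lambda\}$.

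We claim that for large $\Lambda$, every $\Psi(\xi)=\int e_\xi\,d\sigma$, with $\sigma$ a finite complex measure on $\Omega'$, satisfies

$$\sup_{\mathbb R^n}|\Psi|\le C\sup_{X_\Lambda}|\Psi|. \tag{19}$$

If not, there are, along a sequence $\Lambda\to\infty$, functions $\Psi_\Lambda$ with supremum 1 whose supremum on $X_\Lambda$ tends to 0. Choose $\xi_\Lambda$ with $|\Psi_\Lambda(\xi_\Lambda)|\ge1/2$. Eventually $|\xi_\Lambda|<\Lambda$.

By Bernstein's inequality, a subsequence of $\Psi_\Lambda(\xi_\Lambda+\cdot)$ converges locally uniformly. The limit $\Psi$ is bounded, has spectrum in $\Omega'$, and satisfies $\Psi(0)\ne0$. It is real analytic, and it vanishes at every limit of points of $X_\Lambda-\xi_\Lambda$.

Pass to a further subsequence on which $\xi_\Lambda=\Lambda s_\Lambda(1,w_\Lambda)$ with $w_\Lambda$ in a single cube $P$. We may assume that $s_\Lambda\to s$, that $w_\Lambda\to w$, and that the fractional part of $\Lambda w_\Lambda/L$ tends to $b$. We may also assume that $\Lambda\operatorname{dist}(w_\Lambda,\partial P)$ is bounded or tends to infinity. There are three cases.

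If $s=0$, then $|\xi_\Lambda|=o(\Lambda)$. The directions are $O(1/\Lambda)$-dense up to sign, so every point is a limit of points of $X_\Lambda-\xi_\Lambda$. Thus $\Psi=0$.

If $s\ne0$ and $\Lambda\operatorname{dist}(w_\Lambda,\partial P)$ is bounded, the added lines become $o(1)$-dense in a ball of fixed radius at bounded distance from $\xi_\Lambda$. Then $\Psi$ vanishes on a ball, and again $\Psi=0$.

In the remaining case, (8) shows that $\Psi$ vanishes at all the model frequencies (7). Multiply $\Psi$ by a Schwartz function which is nonzero at the origin and has spectrum in a sufficiently small ball about zero. The product has the form $\int e_\xi\bar r\,dx$ with $0\ne r\in L_2(\Omega'')$, and $r$ satisfies (10). By (18), that system has only the zero solution.

Each case is a contradiction, so (19) holds.

Choose $\delta>0$ with $\Omega+[-\delta,\delta]^n\subset\Omega'$ and $\kappa'(1-\delta)^{-d}<\kappa$. Let $\sigma$ be a measure on $\Omega$, with transform $\Psi$, and let $|\xi_0|\le(1-\delta)\Lambda$. Put $k=\lfloor\delta^2\Lambda/(e\sqrt n)\rfloor$, and apply (19) to

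$$\Psi(\xi)\prod_{l=1}^n\Big(\frac{\sin t_l}{t_l}\Big)^k,\qquad t=\frac{\delta(\xi-\xi_0)}k .$$

The product over $l$ is the transform of a measure on $[-\delta,\delta]^n$. It equals 1 at $\xi_0$, is at most 1 in modulus everywhere, and is at most $e^{-k}$ in modulus for $|\xi|\ge\Lambda$. Let $\Gamma$ be the part of the lines in $\{|\xi|\le\Lambda\}$. We obtain

$$|\Psi(\xi_0)|\le C\sup_\Gamma|\Psi|+Ce^{-k}|\sigma|(\Omega).$$

The same bound holds for $|\int f\,d\sigma|$ when $f=\int e_\xi\,d\mu$ and $\mu$ has total variation at most 1 on $\{|\xi|\le(1-\delta)\Lambda\}$. By the Hahn–Banach theorem in $C(\Omega)$, such an $f$ is uniformly within $Ce^{-k}$ of a function $G=\int_\Gamma e_\xi\,d\mu'$, where $\mu'$ has total variation at most $C$. Splitting $\mu'$ among the lines exhibits $G$ as a ridge sum with the stated bounds.

Replacing $\Lambda$ by $\Lambda/(1-\delta)$ gives the first assertion. The second follows because a unit vector of $\mathcal B_\Lambda$ has a representing measure of total variation $O(\Lambda^{n/2})$.

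(b) Suppose that, along a subsequence and for some $\delta>0$,

$$\#(\pm U_\Lambda\cap O)\le(\Lambda/2\pi)^d\Big(\int_OA^*-\delta\Big).$$

Let $\varepsilon>0$. Every point of $\mathbb S$ has a neighborhood on which $\lambda^dA_0(u,\alpha)\ge A^*(u)-\varepsilon$ for all $(\alpha,\lambda)\in\Delta$, for a suitable $\Omega_0$ and a suitable disc $\Delta\subset\{0<\lambda<1\}$. Nearly fill $O$ with finitely many disjoint compact sets $Q_j$, each inside such a neighborhood. Take $\theta$ so small that Theorem 1 applies and the $Q_j^\theta$ are disjoint subsets of $O$. By (2) and (3), the corresponding tubes and subspaces satisfy

$$\sum_j\frac{|T_j|}{|\Delta_j|}\ge\int_OA^*-C\varepsilon,\qquad\sum_j\frac{(2\pi/\Lambda)^n\dim Y_j}{|\Delta_j|}\le(1+\varepsilon)\Big(\int_OA^*-\delta\Big).$$

Fix $\varepsilon$ small. Along a further subsequence, one tube $T$ has

$$\dim Y\le(\Lambda/2\pi)^n(|T|-c). \tag{20}$$

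We now use Landau's comparison of two traces [7]. Let $\mathcal M:\mathcal B_\Lambda\to L_2(T)$ be the contraction $f\mapsto V(1_\Omega f)|_T$. For $z\in T$, the projection of $1_\Omega\varphi_z$ on $\mathcal B_\Lambda$ is exponentially close to $\varphi_z$. The kernel of $\mathcal M\mathcal M^*$ is therefore

$$(\Lambda/2\pi)^n\langle\varphi_{z'},\varphi_z\rangle+O(e^{-c\Lambda}).$$

Since $|\langle\varphi_{z'},\varphi_z\rangle|^2=e^{-\Lambda|z-z'|^2/2}$, both $\mathcal M\mathcal M^*$ and its square have trace $(\Lambda/2\pi)^n(|T|+o(1))$. For any $\epsilon>0$, it follows that at least $(\Lambda/2\pi)^n(|T|-o(1))$ eigenvalues exceed $1-\epsilon$.

By (20), there is a unit vector $f\in\mathcal B_\Lambda$ with $\mathcal Mf\perp Y$ and $\|\mathcal Mf\|_2^2\ge1-\epsilon$. By (4), every $G\in\mathcal N(U_\Lambda,W)$ satisfies

$$\|f-G\|\ge\big\|\mathcal Mf-V(1_\Omega G)|_T\big\|_2\ge\sqrt{1-\epsilon}-o(1).$$

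As $\epsilon$ is arbitrary, this contradicts the hypothesis.

(c) The first assertion is (b) with $O=\mathbb S$. The second is (16). ■

The derivative bound in (a) lets each $g_i$ be replaced by sigmoids through the sample-and-hold step of [1]. This can be done to any accuracy with total absolute output weight $O(\Lambda)$.

Theorem 4 also gives the exact error for smooth functions. Let $r>0$, and norm $H^r(\mathbb R^n)$ by the Fourier multiplier $(1+|\xi|^2)^{r/2}$. Then

$$\inf_{\#U\le K}\ \sup_{\|f\|_{H^r}\le1}\ \inf_{G\in\mathcal N(U,K^3)}\|f-G\|=(1+o(1))\Big(\frac{\nu(\Omega)}K\Big)^{r/(n-1)}.$$

Indeed, put $\Lambda=(K/\kappa)^{1/d}$. If $\kappa>\nu$, part (a) handles the frequencies up to $\Lambda$, and the remaining frequencies contribute at most $\Lambda^{-r}$. If $\kappa<\nu$, the functions supplied by part (c), divided by $(1+\Lambda^2)^{r/2}$, have error $(1-o(1))\Lambda^{-r}$. Letting $\kappa\to\nu$ from each side gives the formula.
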